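# A short proof of quantum hardness for persistence in topological data analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gyurik, Schmidhuber, King, Dunjko and Hayakawa showed that Harmonic Persistence, which asks whether a given hole survives the growth of a weighted clique complex, is $\mathsf{BQP}_1$-hard and lies in $\mathsf{BQP}$. We give a short, self-contained proof. We write the history Hamiltonian of a circuit as a sum of projectors onto product states, and we store each qubit in the two holes of a torus. Each projector is then imposed by adding one vertex to a graph, and the spectral gap follows from elementary linear algebra. Hardness holds for overlap $1-1/r(n)$, where $r$ is any polynomial and $n$ is the number of vertices.

---

Topological data analysis (TDA) describes a data set by the holes that appear and disappear in a growing simplicial complex. It has been a candidate for exponential quantum speedups since the algorithm of Lloyd, Garnerone and Zanardi [1]. Gyurik et al. [2] gave complexity-theoretic evidence for such a speedup. Their problem, Harmonic Persistence, has an efficient quantum algorithm and is hard for $\mathsf{BQP}_1$, the version of $\mathsf{BQP}$ with perfect completeness.

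Their reduction uses the framework of Crichigno and Kohler [3] and King and Kohler [4]. There, quantum states are cycles, and each term of a Hamiltonian becomes a gadget that fills a cycle. Two things make proofs in this framework long.

1. An entangled state is a signed sum of overlapping spheres. Filling exactly that sum inside a clique complex takes a gadget with several layers and vertex identifications. Barak [5] found and repaired a gap in the original analysis of these gadgets.
2. The Laplacian of the resulting complex must have an inverse-polynomial gap. This has been proved with spectral sequences [4, 5], with finite certificates for each gadget [6], and with relative homology and filling estimates [7].

*Contributions.* We prove the main theorem of [2] without filling any entangled state. CNOT is diagonal in a product basis, and the other gate used in [2] is a product of two reflections with rational axes. So it suffices to forbid products of six one-qubit states. All six are represented by induced cycles in a $5\times5$ torus grid, and hence each forbidden product can be filled by a single cone. This removes the first difficulty and reduces the second to one short estimate, Lemma 4. The hardness proof imports no result about gadgets or circuit Hamiltonians. Table I compares the approaches.

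| Reference | Gadget for one constraint | Spectral analysis |
|---|---|---|
| [2], using [4] (see also [5]) | thickened, coned and folded sphere | spectral sequences, many-gadget estimate |
| [6] (normalized persistence) | member of a certified palette | finite certificates, dimension count |
| [7] (unweighted graphs) | sphere, attaching map, prism and cone | relative homology, filling and lifting, vertex replication |
| This work | one vertex | join formula, dimension count |

*Table I. Reductions from quantum circuits to persistence problems.*

*Organization.* Section I fixes notation and builds the graphs. Section II states the problem and proves the theorem. Section III discusses the statement and the origin of the ideas, and Section IV concludes.

## I. Preliminaries

Sections I A and I B recall Laplacians and joins. Section I C introduces our gadgets, and Section I D describes the input states.

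### A. Chain spaces and Laplacians

Let $G$ be a graph with rational vertex weights $w(v)\in(0,1]$. Its clique complex $K=\mathrm{cl}(G)$ has the $(p+1)$-cliques as $p$-simplices. The chain space $C(G)=\bigoplus_p C_p(G)$ is the complex Hilbert space with one orthonormal basis vector for each clique. Reordering the vertices of a clique multiplies its vector by the sign of the permutation. As in [2], the boundary operator in this basis is

$$\partial[v_0,\dots,v_p]=\sum_{i}(-1)^i\,w(v_i)\,[v_0,\dots,\widehat{v_i},\dots,v_p].$$

Put $D=\partial+\partial^\dagger$. Since $\partial^2=0$, the Laplacian $\Delta=D^2=\partial\partial^\dagger+\partial^\dagger\partial$ preserves degree, and

$$\langle \xi,\Delta \xi\rangle=\|D\xi\|^2=\|\partial \xi\|^2+\|\partial^\dagger \xi\|^2 .$$

We write $\Delta_p^K$ for its restriction to degree $p$, and $\gamma(\Delta_p^K)$ for the least positive eigenvalue. The harmonic space $\mathcal H_p(K)=\ker\Delta_p^K$ is the orthogonal complement of the boundaries inside the space $Z_p(G)$ of $p$-cycles.

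In the hardness proof we include the empty clique, in degree $-1$. This does not change $\Delta_p^K$ for $p\ge1$. With this convention, the kernel of $\Delta$ on all of $C(G)$ is $Z_1(G)$ whenever $G$ is connected and triangle-free.

### B. Joins

The join $G*G'$ is the disjoint union of $G$ and $G'$ with all edges between them added. Concatenating cliques identifies $C(G*G')$ with $C(G)\otimes C(G')$. Then $D_{G*G'}=D_G\otimes I+s\otimes D_{G'}$, where $s$ multiplies a clique with $j$ vertices by $(-1)^j$. The two summands anticommute, so

$$\Delta_{G*G'}=\Delta_G\otimes I+I\otimes\Delta_{G'}. \tag{1}$$

### C. Qubit and projector gadgets

Let $|0\rangle,|+\rangle,|u\rangle\in\mathbb C^2$ be the unit vectors along $(1,0),(1,1),(2,1)$. Let $|1\rangle,|-\rangle,|v\rangle$ be their images under the quarter turn $(\alpha,\beta)\mapsto(-\beta,\alpha)$. A *product projector* is a tensor product in which each factor is either $I$ or $|\phi\rangle\langle\phi|$ for one of these six states. Its *locality* is the number of factors other than $I$.

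*Qubit graph.* Let $\Gamma$ be the torus grid on $\mathbb Z_5\times\mathbb Z_5$. It has unit weights, rightward edges $(i,j)\to(i+1,j)$ and upward edges $(i,j)\to(i,j+1)$. It is connected and triangle-free, so its 25 unit squares are induced cycles. We identify $\mathbb C^2$ with the span of the orthonormal cycles

$$|0\rangle=\frac15\sum_{e\text{ rightward}}e,\qquad |1\rangle=\frac15\sum_{e\text{ upward}}e .$$

**Lemma 1.**

(a) The orthogonal complement of $\mathbb C^2$ in $Z_1(\Gamma)$ is spanned by the squares.

(b) For each of the six states $\phi$ there is an induced cycle $\Gamma_\phi$ of $\Gamma$ whose normalized chain $c_\phi$ has projection $\kappa_\phi|\phi\rangle$ on $\mathbb C^2$, with $\kappa_\phi^2\ge1/5$.

*Proof.* (a) We have $\dim Z_1(\Gamma)=50-25+1=26$. Orient the squares counterclockwise. Each edge lies in two squares with opposite signs, so a combination of squares vanishes only if all its coefficients are equal. The squares therefore span 24 dimensions. Each square is orthogonal to $\mathbb C^2$, since it traverses opposite sides in opposite directions.

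(b) Let $(\alpha,\beta)$ be $(1,0)$, $(1,1)$ or $(2,1)$. From the origin, take $\alpha$ steps right and then $\beta$ steps up, five times over. For $(1,0)$ this walk is a row, which is an induced cycle.

For $\beta=1$, the walk visits once each vertex at which $f=(i-\alpha j)\bmod 5$ lies in $\{0,\dots,\alpha\}$. The rightward edge from such a vertex stays in this set exactly when $f<\alpha$. The upward edge stays in it exactly when $f=\alpha$, since otherwise $f-\alpha\equiv3$ or $4$. These are precisely the edges of the walk, so the cycle is induced.

The chain of the walk has squared norm $5(\alpha+\beta)$ and projection $\alpha|0\rangle+\beta|1\rangle$. Hence $\kappa_\phi^2=(\alpha^2+\beta^2)/(5(\alpha+\beta))\ge1/5$. The automorphism $(i,j)\mapsto(-j,i)$ acts on $\mathbb C^2$ as the quarter turn and gives the other three cycles. ∎

For $N$ qubits we use the $N$-fold join $Q=\Gamma*\cdots*\Gamma$ and the degree $p=2N-1$. This is the top degree of $Q$.

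*Gadgets for projectors.* Let $H$ be a sum of $\ell$ product projectors on $N$ qubits. We define $M=25N+\ell$ induced subgraphs $Q_a$ of $Q$ by replacing factors of the join.

- **Square type.** For each qubit $j$ and each square, replace the $j$th factor by that square.
- **Projector type.** For each term $\Pi_a$ of $H$, replace $\Gamma$ by $\Gamma_\phi$ at every position where $\Pi_a$ has a factor $|\phi\rangle\langle\phi|$.

Let $G_1$ consist of $Q$ and $M$ isolated vertices $a$, each of weight $\lambda$. Let $G_2$ be obtained from $G_1$ by joining each $a$ to all vertices of $Q_a$. Put $K_i=\mathrm{cl}(G_i)$.

Each $X\in\{Q,Q_a\}$ is a join $X_1*\cdots*X_N$ of connected triangle-free graphs from a fixed finite list. By (1), the kernel of $D_X$ is $\bigotimes_j Z_1(X_j)$. It lies in the top degree $p$, so it equals $Z_p(X)$. Also by (1), every eigenvalue of $\Delta_X$ is a sum of eigenvalues of the factors. There is thus an absolute rational constant $c\in(0,1]$ such that

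$$\|D_Xy\|\ge c\,\operatorname{dist}\big(y,Z_p(X)\big)\qquad\text{for all }y\in C(X). \tag{2}$$

We abbreviate $Z=Z_p(Q)=Z_1(\Gamma)^{\otimes N}$ and $Z_a=Z_p(Q_a)\subseteq Z$, and we write $P_a$ for the orthogonal projector onto $Z_a$. The qubit space $\mathfrak H=(\mathbb C^2)^{\otimes N}$ is a subspace of $Z=\mathcal H_p(K_1)$.

### D. Subset states

We use the succinct inputs of [2]. Take $N$ disjoint vertex blocks, any two of them completely joined. If $E^{(j)}$ is a set of oriented edges in block $j$, then $E^{(1)}\times\cdots\times E^{(N)}$ is a set of oriented $(2N-1)$-simplices. A disjoint union $S$ of polynomially many such products is described by listing the edge sets. Its *subset state* is $|S|^{-1/2}\sum_{\tau\in S}\tau$.

For example, $|0^N\rangle\in\mathfrak H$ is the subset state of a single product, in which $E^{(j)}$ consists of the 25 rightward edges of the $j$th torus.

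## II. Quantum complexity of Harmonic Persistence

We state the theorem in Section II A and prove it in Section II B.

### A. Problem definition

**$\delta$-Harmonic Persistence** [2]

**Input:** Weighted clique complexes $K_1\subseteq K_2$, given by graphs on $n$ vertices, a degree $p<n$, and the description of a subset state $\sigma$ of $p$-simplices of $K_1$.

**Promises:**

1. $\gamma(\Delta_p^{K_2})\ge1/\mathrm{poly}(n)$.
2. The norm $\|\mathrm{proj}_{\mathcal H_p(K_2)}\sigma\|$ is either at least $\delta$ or less than $1/\exp(n)$.

**Output:** 1 in the first case of Promise 2, and 0 in the second.

As in [2], the class $\mathsf{BQP}_1$ is defined over the gates CNOT and

$$U_{\rm Pyth}=\frac15\begin{pmatrix}3&4\\-4&3\end{pmatrix}.$$

An input $x$ determines in polynomial time a circuit $U_x$, which acts on $|0^m\rangle$ and rejects if the first qubit is measured as 0. The rejection probability is zero for YES inputs and at least $1/\mathrm{poly}(|x|)$ for NO inputs.

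**Theorem 1** (Gyurik et al. [2]). $\delta$-Harmonic Persistence is $\mathsf{BQP}_1$-hard whenever $1/\mathrm{poly}(n)\le\delta\le1-1/\mathrm{poly}(n)$. It belongs to $\mathsf{BQP}$ whenever $1/\mathrm{poly}(n)\le\delta\le1$.

### B. Proof of Theorem 1

The first proposition gives hardness for every $\delta\le1-1/r(n)$ at once.

**Proposition 1.** Fix a problem in $\mathsf{BQP}_1$ and a polynomial $r$ with positive integer coefficients. From an input $x$ one can compute in polynomial time $K_1\subseteq K_2$ on $n$ vertices, a degree $p$, and the description of a subset state $\sigma\in\mathcal H_p(K_1)$, such that $\gamma(\Delta_p^{K_2})\ge1/\mathrm{poly}(n)$ and:

- if $x$ is a YES input, then $\|\mathrm{proj}_{\mathcal H_p(K_2)}\sigma\|\ge1-1/r(n)$;
- if $x$ is a NO input, then $\mathcal H_p(K_2)=\{0\}$.

*Proof.* By adding unused qubits, we may assume that NO inputs are rejected with probability at least $1/m$.

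*The gates.* Call an operator *split* if it is written as $A=\sum_i\mu_i\Pi_i$, where $\mu_i\in\{0,1,-1\}$ and the $\Pi_i$ are mutually orthogonal product projectors with sum $I$. In that case $\|A\|\le1$ and $\Pi_iA=\mu_i\Pi_i$. We have

$$\mathrm{CNOT}=|0\rangle\langle0|\otimes I+|1\rangle\langle1|\otimes|+\rangle\langle+|-|1\rangle\langle1|\otimes|-\rangle\langle-|,$$

$$U_{\rm Pyth}=\big(|0\rangle\langle0|-|1\rangle\langle1|\big)\big(|u\rangle\langle u|-|v\rangle\langle v|\big).$$

After padding with identity gates, we can therefore write $U_x=A_{T-1}\cdots A_2$, where $T=2^b\ge4$ is polynomial in $|x|$. Each $A_t$ is a split unitary with at most three terms, each of locality at most two.

We add $L\ge1$ further work qubits, with $L$ chosen below, and let the first step be the projector $A_1=|+\rangle\langle+|^{\otimes L}$ on them. Its purpose is to make the rest of the history small. It is split with $L+1$ terms, because

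$$I-A_1=\sum_{j=1}^L|+\rangle\langle+|^{\otimes(j-1)}\otimes|-\rangle\langle-|\otimes I^{\otimes(L-j)} .$$

*The Hamiltonian.* Take a clock of $b$ qubits, so that there are $N=b+m+L$ qubits in all. List its basis states $|\bar0\rangle,\dots,|\overline{T-1}\rangle$ in Gray code order: $\bar0=0^b$, and consecutive strings differ in one bit. Let $H$ be the sum of the following projectors.

- **Input:** $|\bar0\rangle\langle\bar0|\otimes|1\rangle\langle1|_j$, for each of the $m+L$ work qubits $j$.
- **Propagation:** $|\chi\rangle\langle\chi|\otimes\Pi_i$, where $|\chi\rangle=\big(|\bar t\rangle-\mu_i|\overline{t-1}\rangle\big)/\sqrt{1+\mu_i^2}$. There is one for each $1\le t<T$ and each term $\mu_i\Pi_i$ of $A_t$, including those with $\mu_i=0$.
- **Output:** $|\overline{T-1}\rangle\langle\overline{T-1}|\otimes|0\rangle\langle0|_1$.

Because of the Gray code, each $|\chi\rangle$ is, up to sign, a product of states $|0\rangle,|1\rangle,|\pm\rangle$. So $H$ is a sum of product projectors of locality at most $k=b+L+2$. We take $K_1$, $K_2$ and $p$ from Section I C, and we set $\sigma=|0^N\rangle$.

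*The parameters.* The number of vertices is $n=50N+\ell=n_0+52L$, where $n_0=\Theta(m+T)$ does not depend on $L$. Choose the least $L$ with $2^L\ge4T\,r(n_0+52L)^2$, and put

$$\varepsilon=\frac1{2r(n)}\le\frac12,\qquad \lambda=\frac{c\,\varepsilon}{M}.$$

Then $L$ and $k$ are $O(\log n_0)$. The construction therefore takes polynomial time, and $2^L$, $5^k$ and $1/\lambda$ are all at most $\mathrm{poly}(n)$.

Define the unnormalized history state by

$$\eta=\sum_{t=0}^{T-1}|\bar t\rangle\otimes\eta_t,\qquad \eta_0=|0^{m+L}\rangle,\qquad\eta_t=A_t\eta_{t-1}.$$

Its first summand is $\sigma$, and $\|\eta_t\|^2=2^{-L}$ for $t\ge1$. Hence

$$\|\eta-\sigma\|\le\sqrt{T2^{-L}}\le\varepsilon,\qquad 1\le\|\eta\|\le\sqrt T. \tag{3}$$

Let $W=\mathbb C\eta$ for a YES input and $W=\{0\}$ for a NO input. We show that vectors of low energy are close to $W$: first in $\mathfrak H$, then in $Z$, and then in all of $C_p(G_2)$.

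**Lemma 2.** Every term of $H$ annihilates $W$. With $R_1=4\sqrt{mT^32^L}$, every $\psi\in\mathfrak H$ satisfies

$$\operatorname{dist}(\psi,W)\le R_1\,\langle\psi,H\psi\rangle^{1/2}.$$

*Proof.* Write $\psi=\sum_t|\bar t\rangle\otimes\psi_t$ and $e=\langle\psi,H\psi\rangle^{1/2}$. The propagation terms of step $t$ contribute to $e^2$ the amount

$$\sum_i\frac{\|\Pi_i(\psi_t-A_t\psi_{t-1})\|^2}{1+\mu_i^2}\ \ge\ \frac12\|\psi_t-A_t\psi_{t-1}\|^2 .$$

The left side vanishes for $\psi=\eta$. The input terms also annihilate $\eta$, and so does the output term for a YES input. This proves the first claim.

Put $\theta=\langle\eta_0,\psi_0\rangle$. The input terms give $\|\psi_0-\theta\eta_0\|\le e$, and the display gives $\|\psi_t-A_t\psi_{t-1}\|\le2e$. Since $\|A_t\|\le1$, induction yields $\|\psi_t-\theta\eta_t\|\le(2t+1)e$. Thus $\|\psi-\theta\eta\|\le2T^{3/2}e$, which settles the YES case.

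For a NO input, the rejecting part of $\eta_{T-1}$ has norm at least $(m2^L)^{-1/2}$. By the output term, the rejecting part of $\psi_{T-1}$ has norm at most $e$. Therefore

$$|\theta|\,(m2^L)^{-1/2}\le e+\|\psi_{T-1}-\theta\eta_{T-1}\|\le2Te .$$

It follows that $\|\psi\|\le2T^{3/2}e+|\theta|\sqrt T\le R_1e$. ∎

For $z\in Z$, define the seminorm $\nu(z)=\big(\sum_a\|P_az\|^2\big)^{1/2}$. It satisfies $\nu(z)\le\sqrt M\,\|z\|$.

**Lemma 3.** The space $W$ is orthogonal to every $Z_a$. For some $R_2=O(R_1\sqrt{5^kM})$, every $z\in Z$ satisfies

$$\operatorname{dist}(z,W)\le R_2\,\nu(z).$$

*Proof.* First let $\psi\in\mathfrak H$. If $a$ has square type, then $P_a\psi=0$ by Lemma 1(a). If $a$ has projector type, then $P_a$ acts on $Z$ as a tensor product of identities and at most $k$ factors $|c_\phi\rangle\langle c_\phi|$. By Lemma 1(b), the compression of such a factor to $\mathbb C^2$ is $\kappa_\phi^2|\phi\rangle\langle\phi|$. Hence

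$$5^{-k}\|\Pi_a\psi\|^2\le\|P_a\psi\|^2\le\|\Pi_a\psi\|^2 .$$

With Lemma 2, this gives the first claim and the bound $\operatorname{dist}(\psi,W)\le R_15^{k/2}\nu(\psi)$.

Now let $z\in Z$, and let $\psi$ be its projection on $\mathfrak H$. Let $F_j$ project the $j$th factor of $Z$ onto the span of the squares. The 25 square-type projectors at position $j$ sum to at least $c'F_j$, for an absolute constant $c'>0$. The $F_j$ commute, and by Lemma 1(a) their common kernel is $\mathfrak H$. So

$$\nu(z)^2\ge c'\sum_j\|F_jz\|^2\ge c'\|z-\psi\|^2 .$$

Consequently $\nu(\psi)\le\nu(z)+\sqrt M\|z-\psi\|=O(\sqrt M)\,\nu(z)$. The lemma follows from $\operatorname{dist}(z,W)\le\|z-\psi\|+\operatorname{dist}(\psi,W)$. ∎

From now on, $\partial$ and $D$ refer to $G_2$. The new vertices are pairwise nonadjacent and each $Q_a$ is induced. A clique of $G_2$ is therefore either a clique of $Q$, or a vertex $a$ followed by a possibly empty clique of $Q_a$. Writing $a\wedge y$ for the chain $y$ with $a$ prepended, we obtain the orthogonal decomposition and boundary formula

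$$C(G_2)=C(Q)\oplus\bigoplus_a a\wedge C(Q_a),\qquad \partial(a\wedge y)=\lambda y-a\wedge\partial y. \tag{4}$$

**Lemma 4.** With $R_3=1/c+R_2/\lambda$, every $\xi\in C_p(G_2)$ satisfies

$$\operatorname{dist}(\xi,W)\le R_3\|D\xi\|+\varepsilon\|\xi\| .$$

*Proof.* Let $z$ be the projection of $\xi$ on $Z$. By (4), $D=D_0+\lambda(B+B^\dagger)$. Here $D_0$ is block diagonal with blocks $D_Q$ and $-D_{Q_a}$. The map $B$ vanishes on $C(Q)$ and sends $\sum_aa\wedge y_a$ to $\sum_ay_a\in C(Q)$. By Cauchy–Schwarz, $\|B+B^\dagger\|=\|B\|\le\sqrt M$.

The kernel of $D_0$ is $Z\oplus\bigoplus_aa\wedge Z_a$. The summands $a\wedge Z_a$ lie in degree $p+1$, so the projection of $\xi$ on this kernel is $z$. Applying (2) to each block gives

$$c\,\|\xi-z\|\le\|D_0\xi\|\le\|D\xi\|+\lambda\sqrt M\,\|\xi\|\le\|D\xi\|+c\,\varepsilon\|\xi\| .$$

Next, put $y=\sum_aa\wedge P_az$. Then $\|y\|=\nu(z)$, and (4) gives $\partial y=\lambda\sum_aP_az\in Z$. Hence

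$$\lambda\,\nu(z)^2=\langle\partial y,\xi\rangle=\langle y,\partial^\dagger\xi\rangle\le\nu(z)\,\|D\xi\| .$$

So $\nu(z)\le\|D\xi\|/\lambda$. By Lemma 3, $\operatorname{dist}(\xi,W)\le\|\xi-z\|+R_2\,\nu(z)$, and the two bounds give the claim. ∎

**Lemma 5.** We have $\dim\mathcal H_p(K_2)=\dim W$ and $\gamma(\Delta_p^{K_2})\ge1/(4R_3^2)\ge1/\mathrm{poly}(n)$.

*Proof.* Since $Q$ has no simplices of degree $p+1$, every $(p+1)$-chain has the form $\sum_aa\wedge y_a$. Suppose its boundary lies in $C(Q)$. By (4), every $y_a$ is then a cycle, so $y_a\in Z_a$. The boundary equals $\lambda\sum_ay_a$, which is orthogonal to $W$ by Lemma 3. Thus $W$ is a space of cycles that contains no nonzero boundary, and $\dim\mathcal H_p(K_2)\ge\dim W$.

If $\xi\in C_p(G_2)$ is orthogonal to $W$, then Lemma 4 and $\varepsilon\le1/2$ give $\|D\xi\|\ge\|\xi\|/(2R_3)$. By the min–max principle, $\Delta_p^{K_2}$ has at most $\dim W$ eigenvalues below $1/(4R_3^2)$, counted with multiplicity. We have just found at least that many zero eigenvalues, so both claims follow. ∎

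We can now finish the proof of Proposition 1. Lemma 5 gives the gap in both cases, and it gives $\mathcal H_p(K_2)=\{0\}$ for a NO input.

For a YES input, it gives a unit vector $h\in\mathcal H_p(K_2)$. Let $\theta\eta$ be the projection of $h$ on $W$. Then $|\theta|\le1$, since $\|\eta\|\ge1$. Lemma 4 gives $\|h-\theta\eta\|\le\varepsilon$, and (3) then gives $\|h-\theta\sigma\|\le2\varepsilon$. Therefore

$$\|\mathrm{proj}_{\mathcal H_p(K_2)}\sigma\|\ge|\langle h,\sigma\rangle|\ge1-\operatorname{dist}(h,\mathbb C\sigma)\ge1-2\varepsilon=1-\frac1{r(n)} .$$

This proves Proposition 1. ∎

**Proposition 2.** For $1/\mathrm{poly}(n)\le\delta\le1$, the problem $\delta$-Harmonic Persistence belongs to $\mathsf{BQP}$.

*Proof.* As in [2], we use phase estimation [8] and sparse Hamiltonian simulation [9]. The latter applies to any Hermitian matrix $A$ on $n$ qubits whose nonzero entries in each row are polynomially bounded and can be listed in polynomial time. It implements $e^{iAt}$ to inverse-polynomial error in polynomial time, for $t\le\mathrm{poly}(n)$.

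Encode a simplex, with its vertices in increasing order, by its indicator string in $\{0,1\}^n$. Extend $\Delta_p^{K_2}$ by zero to the other strings. Each row and column of $\partial$ has at most $n$ nonzero entries. They have modulus at most 1 and can be computed from the graph, so simulation applies to $\Delta_p^{K_2}$.

To prepare $\sigma$, let $S_1,S_2,\dots$ be the disjoint products that make up $S$, and prepare $\sum_i\sqrt{|S_i|/|S|}\,|i\rangle$. Conditioned on $i$, prepare in each block the uniform superposition of the listed edges, and apply the orientation sign of the resulting simplex. Then erase $i$, which can be computed from the simplex.

Let $\gamma_0$ and $\delta_0$ be inverse-polynomial lower bounds on the gap and on $\delta$. Run phase estimation on $\sigma$ to accuracy $\gamma_0/3$, with total error at most $\delta_0^2/10$. It returns a value below $\gamma_0/2$ with probability within $\delta_0^2/10$ of $\|\mathrm{proj}_{\mathcal H_p(K_2)}\sigma\|^2$. This probability is at least $0.9\,\delta_0^2$ in the first case of the promise and, for large $n$, at most $0.2\,\delta_0^2$ in the second. So $O(\delta_0^{-4})$ repetitions distinguish the cases with bounded error. ∎

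Propositions 1 and 2 together prove Theorem 1.

## III. Discussion

### A. On the statement of the theorem

The hard instances satisfy more than the problem requires. The state $\sigma$ is harmonic in $K_1$, is a single product, and is supported on vertices of weight one. In NO instances the projection is exactly zero. The isolated vertices of $G_1$ serve only to give both graphs the same vertex set.

The threshold $1-1/r(n)$ is measured against the number of vertices. In [2], a large overlap comes from idling on a unary clock, where each idle step adds vertices. Here each added qubit halves the squared norm of the history after time zero, so logarithmically many qubits suffice for any $r$.

### B. Related works

The problem, the theorem and the algorithm are from [2]. Encoding tensor products by joins and constraints by fillings is due to Crichigno and Kohler [3]. Small weights on gadget vertices, and the use of (1) in this setting, are due to King and Kohler [4]. Cones already occur in their gadgets, and a single cone over a computational basis state is the introductory example in [7]. What we add is an encoding in which single cones suffice for the whole circuit.

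The closest spectral argument is Xin's [6]. He also expands the boundary operator around $\lambda=0$, proves a distance inequality of the same shape as Lemma 4, and counts dimensions as in Lemma 5. His inequality requires certificates for each gadget, in part because the operator at $\lambda=0$ has extra zero modes in degree $p$. For single cones, all extra zero modes lie in degree $p+1$.

The closest proof of Theorem 1 is Hayakawa's [7]. It treats general rational projectors and removes the weights, which we do not attempt. It covers constant $\delta<1$, as well as $\delta=1-n^{-\alpha}$ for fixed $0<\alpha<1/3$.

Our Hamiltonian is the Feynman–Kitaev Hamiltonian [8], with each propagation term expanded in an eigenbasis of its gate. Biamonte and Love [10] used self-inverse gates to simplify such terms. Ma and Natarajan [11] showed that constraints diagonal in two product bases suffice for $\mathsf{QMA}_1$-hardness. Non-unitary steps in history states appear in [12], and reweighted clocks in [13]. The two holes of a torus are familiar from the toric code [14], although there they index two qubits and here they span one.

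### C. Future work

We use the small weight $\lambda$ only in Lemma 4. It would be interesting to know whether torus qubits also shorten the unweighted results of [7], or the reduction for normalized persistence in [6].

## IV. Conclusion

We have reproved that Harmonic Persistence is $\mathsf{BQP}_1$-hard and contained in $\mathsf{BQP}$, over the full range of $\delta$ stated in [2]. The hard graphs are joins of torus grids together with an independent set of cone vertices. Their homology, their spectral gap and the overlap of the input hole all follow from three elementary distance estimates and a dimension count.
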